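# A complexity dichotomy for limited memory influence diagrams with a fixed graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited memory influence diagrams describe decision problems in which agents forget or do not share information. We fix the graph of such a diagram and take the variable domains, probabilities and utilities as input. We prove that, for every graph, deciding whether the maximum expected utility reaches a threshold is either solvable in polynomial time, with an exponent that depends on the graph, or strongly NP-complete. A graphical criterion, checkable in polynomial time, tells which case holds. No assumption is made about recall or about the number and placement of value nodes. Unless P = NP, the hard graphs admit no additive fully polynomial-time approximation scheme. The criterion also classifies the joint policy updates used in local search, when the policies held fixed may be randomized.

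*Keywords:* Influence diagrams; Decision making; Information structures; Local search; Computational complexity

## 1. Introduction

Limited memory influence diagrams (LIMIDs) model teams and forgetful agents by listing the variables on which each action may depend [10]. Solving them is NP-hard even on polytrees with small domains [13]. The usual remedy is local search, which optimizes one policy at a time [10] or a few policies jointly [3]. Mauá and Cozman [12] showed that finding an improvement that changes $k$ policies is W[1]-hard. They then used pruning to speed up the joint optimization of a given set of policies, and left open the problem of predicting when pruning is effective.

Behind that problem lies a question that does not refer to any algorithm: for which graphs can a given set of policies be jointly optimized in polynomial time? Treewidth does not answer it. Papadimitriou and Tsitsiklis proved NP-hardness for two agents with separate observations [15] and for one agent signalling to another [16]. Both problems have graphs of constant size, and the hardness comes from the domains.

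Several sufficient conditions for tractability are known. Single Policy Updating is exact on *soluble* diagrams [10]. Solubility also characterizes the exactness of that method and of a linear relaxation [9,17], but other algorithms succeed without it. For instance, agents may forget their own actions [8], and it may help to reorder moves [6]. Lee and Bareinboim [11] showed that an insoluble diagram can have useless observations that the usual d-separation test misses. Useful state observations have been characterized for soluble diagrams [14], and Carey, Lee and Evans [1] describe the obstacles in the insoluble case.

Those obstacles also stand in the way of hardness proofs. A reduction can disable an arc into a state or value node. It cannot hide a variable from an action that observes it, and it can influence a policy only through value nodes that may be far away. An action that is rewarded for reporting what it sees also reveals that information to its children, which may make the problem easy.

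In this paper we classify every fixed graph. We close the graph under three rules that describe which utilities can be simulated, and identify two obstructions, called conflicts and bottlenecks (Section 3). Either obstruction makes the problem strongly NP-hard (Section 4). If neither occurs, an elimination algorithm finds an optimal strategy in polynomial time (Section 5). We then draw consequences for approximation and local search (Section 6).

The statement has the form of Dalvi and Suciu's dichotomy for fixed queries [2]. Conflicts resemble the information forks of distributed synthesis [4]. Our algorithm applies classical elimination operations [18,19] to a relaxation that is partially nested in the sense of Ho and Chu [7]. Parity constructions and rewards for truthful reports appear in work on the value of information [1,11,14]. We adapt them so that they leak arbitrarily little to other actions.

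## 2. Limited memory influence diagrams

A *diagram* $G$ is a directed acyclic graph whose nodes are *states*, *actions* or *value nodes*. Value nodes are leaves, and states and actions are called *variables*. We write $\mathrm{pa}(N)$ for the parents of $N$, $\mathrm{fa}(N)$ for $\mathrm{pa}(N)\cup\{N\}$, and $\mathrm{An}(N)$ for $N$ together with its ancestors.

A *LIMID on $G$* gives each variable an explicitly listed finite domain, each state $S$ a rational table $P(x_S\mid x_{\mathrm{pa}(S)})$, and each value node $V$ a rational table $U_V(x_{\mathrm{pa}(V)})$. The utility is $U=\sum_V U_V$. A *strategy* $\delta$ gives each action $A$ a policy $\delta_A$, which maps configurations of $\mathrm{pa}(A)$ to values of $A$. A *run* is a configuration $x$ of all variables, and its probability is

$$P_\delta(x)=\prod_S P(x_S\mid x_{\mathrm{pa}(S)})\prod_A \mathbf 1[x_A=\delta_A(x_{\mathrm{pa}(A)})].\tag{1}$$

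The *history* of a variable $N$ is

$$\sigma(N)=\{S: S\text{ is a state and a parent of some action in }\mathrm{An}(N)\}.$$

We extend $\mathrm{An}$ and $\sigma$ to sets by taking unions. Histories consist of proper ancestors, and $\sigma(N)\subseteq\sigma(N')$ whenever $N\in\mathrm{An}(N')$.

Under any strategy, an action $A$ is a function of $x_{\sigma(A)}$. A *relaxed strategy* lets each action $A$ be an arbitrary function of $x_{\sigma(A)}$, with (1) modified accordingly.

### 2.1. Decision making with a fixed diagram

Each diagram $G$ defines its own problem.

**DMEU($G$)**
*Input:* A LIMID on $G$ and a rational $\theta$
*Question:* Is there a strategy $\delta$ with $E_\delta U\ge\theta$?

Since $G$ is fixed, there are polynomially many runs, and the problem is in NP. We write MEU for $\max_\delta E_\delta U$.

An instance is *unary* if it comes with an integer $q$, written in unary, such that all probabilities are multiples of $1/q$ and all utilities are integers of absolute value at most $q$. The problem is *strongly NP-hard* if it is NP-hard on unary instances.

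## 3. The complexity of solving a fixed diagram

We define a relation $\sim$ on the variables. Informally, $N\sim N'$ means that a utility depending on $N$ and $N'$ can be simulated.

**Definition 1.** Let $\sim$ be a symmetric relation on the variables and let $X$ be a state. An *$X$-relay* is a sequence

$$X=N_0\sim N_1\sim\dots\sim N_m,\qquad m\ge1,$$

in which $N_1,\dots,N_m$ are actions, not necessarily distinct, whose histories contain $X$. An action $A$ *needs* $X$ if some $X$-relay ends at $A$. Its *need set* $c(A)$ consists of the states that it needs. For a state $X$ we put $c(X)=\{X\}$. An *$X$-cluster* is a connected component, under $\sim$, of the actions that need $X$.

**Definition 2.** The *tie relation* of $G$ is the smallest symmetric relation $\sim$ with the following properties.

- **(T0)** Any two parents of a value node, equal or not, are tied. Also, $N\sim N'$ implies $N\sim N$.
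- **(T1)** If $S$ is a state, $S\sim N$ and $S\notin\sigma(N)$, then every parent of $S$ is tied to $N$.
- **(T2)** Let $A$ be an action and $S_0\to\dots\to S_k$ a directed path of states, with $k\ge1$. Suppose that $S_0\sim A$, that $S_k\in\sigma(A)$, and that $S_0,\dots,S_{k-1}\notin\sigma(A)$. Then every member of $\mathrm{fa}(S_1)\cup\dots\cup\mathrm{fa}(S_k)$ is tied to $A$.
- **(T3)** If an action $A$ needs $X$, $A\sim N$ and $X\notin\sigma(N)$, then $X\sim N$.

The rules are monotone, so the smallest relation exists.

**Definition 3.** A *conflict* consists of an $X$-cluster $K$, an action $D\notin K$ tied to a member of $K$, an action $E\in K$, and a state $Y\in c(D)\setminus\sigma(E)$.

In a conflict we have $X\notin\sigma(D)$, since otherwise $D$ would belong to $K$. Thus each of $D$ and $E$ needs a state that cannot be communicated to the other.

**Definition 4.** A *shield* in a relay $N_0,\dots,N_m$ is an interval of positions $a,\dots,b$, with $1\le a\le b<m$, together with a state

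$$S\in\big(c(N_a)\cap\dots\cap c(N_b)\big)\setminus\big(\sigma(N_{a-1})\cup\sigma(N_{b+1})\big),$$

called its *key*. A *bottleneck* is a relay with a collection of shields, separated by unshielded positions, such that $N_i\notin\mathrm{pa}(N_m)$ for every unshielded position $i<m$. It is *plain* if it has no shields.

A diagram is *obstructed* if its tie relation has a conflict or a bottleneck.

**Theorem 1.** *Let $G$ be any diagram.*

(i) *If $G$ is obstructed, then DMEU($G$) is strongly NP-complete.*

(ii) *If $G$ is not obstructed, then an optimal strategy for any LIMID on $G$ can be found in polynomial time, with an exponent depending on $G$. This strategy is optimal even among relaxed strategies.*

(iii) *Whether $G$ is obstructed can be decided in time polynomial in the size of $G$.*

**Proof.** Parts (i) and (ii) follow from Theorems 2 and 3 below. For (iii), there are quadratically many possible ties. Need sets, the premises of the rules, and conflicts can all be found by graph reachability.

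To find bottlenecks, fix $X$ and the last action $D$. Consider only $X$ and the actions whose histories contain $X$. Connect two of these nodes $N,N'$ if they are tied, or if some state $S\notin\sigma(N)\cup\sigma(N')$ is needed by all the interior actions of a path of ties between them. A bottleneck from $X$ to $D$ exists exactly when this graph has a path from $X$ to $D$ avoiding $\mathrm{pa}(D)$. □

**Example 1.** Write each node followed by its parents, and let $X,Y$ be parentless states. The signalling diagram $A(X),B(A),V(X,B)$ has the bottleneck $X\sim B$. The team diagram $A(X),B(Y),V(X,Y,A,B)$ has a conflict. Now consider actions $A,B,D$ and three value nodes:

$$A(X),\quad B(X),\quad D(A),\qquad V_1(X,A),\quad V_2(A,B),\quad V_3(B,D).$$

This diagram is insoluble. Action $D$ must coordinate with $B$, whose value it cannot deduce under arbitrary policies. Nevertheless the diagram is unobstructed: there is one cluster, no shield is possible, and every relay to $D$ passes through $A$. Indeed, some optimal strategy makes $B$ a function of $A$.

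Adding $V_4(X,B)$ creates the plain bottleneck $X\sim B\sim D$. Alternatively, make $Y$ a parent of both $A$ and $V_1$. Then $X\sim A\sim B\sim D$ is a bottleneck in which $A$ is shielded with key $Y$.

## 4. Hardness of obstructed diagrams

The *direct ties* of a diagram $H$ are the pairs of variables, equal or not, that are parents of a common value node. In Lemmas 1–3, relays, needs and obstructions refer to the direct ties of $H$. We call $H$ *clean* if its direct ties have no plain bottleneck.

In the constructions below, the value of a variable is a tuple of *registers*. A variable with no registers has a single value. To *penalize* an event that involves two directly tied variables is to subtract a positive amount at their common value node when it occurs. The amount is 1 unless stated otherwise.

In a clean diagram we can *broadcast* a register of a state $X$. We give a copy of the register to every action that needs $X$, and penalize disagreement between directly tied holders. In a run with no penalty, all copies equal the original, because each is connected to $X$ by a relay. The actions can also achieve this. By cleanness, each has a parent that is $X$ or an action needing $X$, and it can copy from that parent.

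### 4.1. The two obstructions

**Lemma 1.** *If $H$ is clean and has a conflict, then DMEU($H$) is strongly NP-hard.*

**Proof.** We reduce from 3-colouring [5], using the notation of Definition 3. Let $X$ and $Y$ hold independent uniformly random vertices of the input graph, and broadcast both. Give a colour register to $D$ and to every member of $K$. Penalize tied members of $K$ whose colours differ.

Choose $F\in K$ tied to $D$, and compare the copy of $X$ at $F$ with the copy of $Y$ at $D$. Penalize equal vertices with different colours, and adjacent vertices with equal colours.

Given a proper colouring, the members of $K$ report the colour of $X$ and $D$ reports the colour of $Y$. No penalty occurs.

Conversely, suppose that a strategy avoids penalties almost surely. Since $Y\notin\sigma(E)$, the colour of $E$, and hence of $F$, is a function $f(X)$. Since $X\notin\sigma(D)$, the colour of $D$ is a function $f'(Y)$. The test on equal vertices gives $f=f'$, and the test on adjacent vertices makes $f$ proper. So MEU is zero exactly when the graph is 3-colourable. □

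**Lemma 2.** *DMEU($H$) is strongly NP-hard in each of the following cases:*

(a) *$H$ is not clean;*

(b) *$H$ is clean and has a bottleneck;*

(c) *the premises of (T2) hold for a direct tie $S_0\sim A$, and $S_k\notin\mathrm{pa}(A)$.*

**Proof.** Choose a sequence $X=N_0,\dots,N_m=D$ as follows. In case (a) take a shortest plain bottleneck. In case (b) take a shortest bottleneck. In case (c) take $m=1$, $X=S_0$ and $D=A$, with no shields.

For $1\le i<m$, consider the prefix ending at position $i$, keeping only the shields that end before $i$. By minimality it is not a bottleneck. Hence:

(∗) Some parent of $N_i$ occurs at an earlier position that is unshielded or lies in the same shield as $i$.

There is also a directed path from $X$ to $D$ that meets an action other than $D$ no later than it first meets $\mathrm{pa}(D)$. In cases (a) and (b), this follows from $X\in\sigma(D)\setminus\mathrm{pa}(D)$. In case (c), start with $S_0,\dots,S_k$ and use $S_k\in\sigma(D)\setminus\mathrm{pa}(D)$. Cut the path at its first member of $\mathrm{pa}(D)$ and call it the *channel*.

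We reduce from the problem of covering a ground set by $\ell$ members of a given family [5]. The registers are as follows.

- The state $X$ holds a uniformly random ground element $r_0$. The states before the first action of the channel copy it.
- The remaining variables of the channel hold a message in $\{1,\dots,\ell\}$. The states among them copy the message from their predecessor.
- For $1\le i<m$, the action $N_i$ has a register $r_i$ holding a ground element. At a shielded position it may also be blank.
- The action $D$ has a register $r_m$ holding a member of the family.
- For each shield, its key holds a new independent fair bit, called a *flag*, which is broadcast. Shields occur only in case (b), where broadcasting is available.

At a shielded position, impose a penalty unless $r_i$ is blank exactly when the action's copy of the flag is 0. For $1\le i<m$, penalize $r_{i-1}\ne r_i$ when neither is blank. Finally, penalize $r_{m-1}\notin r_m$ when $r_{m-1}$ is not blank.

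Suppose that a cover exists. The first action of the channel sends the index of a set that covers $r_0$, later actions on the channel pass it on, and $D$ outputs that set. By (∗), each $N_i$ with $1\le i<m$ can copy $r_0$ from a parent whenever $r_i$ must not be blank. No penalty occurs.

Conversely, suppose that a strategy avoids penalties almost surely. A run is determined by $r_0$ and the flags, and every combination has positive probability. Fix $r_0$ and call the run with all flags 0 the *baseline*. We claim that in the baseline $r_i=r_0$ at each unshielded position $i<m$, and $r_0\in r_m$.

The claim passes directly between consecutive unshielded positions. To pass a shield $a,\dots,b$, change only its flag to 1. Its key lies in neither $\sigma(N_{a-1})$ nor $\sigma(N_{b+1})$, and no state copies a flag. Therefore $r_{a-1}$ and $r_{b+1}$ keep their baseline values. The registers $r_a,\dots,r_b$ are now not blank, so the tests carry the claim from position $a-1$ to position $b+1$.

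In baseline runs, all flags and their copies are 0 and all shielded registers are blank. The only other register held by a parent of $D$ is the message at the end of the channel. So $r_m$ takes at most $\ell$ values over the baseline runs, and these values form a cover. □

### 4.2. Simulating ties

The next lemma turns a derived tie into a direct one. The simulation reveals information only rarely or through a very weak signal, and compensates with large utilities.

**Lemma 3.** *Let $H$ be clean and suppose that case (c) of Lemma 2 does not hold. Apply one of (T1)–(T3) to the direct ties of $H$, and let $H'$ be $H$ with an extra value node on one resulting pair. Then unary instances of DMEU($H'$) reduce in polynomial time to unary instances of DMEU($H$).*

**Proof.** Let $I$ be a unary instance on $H'$. Write its utility as $U+g$, where $g$ belongs to the extra node. After shifting $g$ and the threshold, assume that $|U|\le L$ and $0\le g\le L$ for a polynomially bounded positive integer $L$. If there are $n$ states, all run probabilities and expected utilities are multiples of $\rho=q^{-n}$. Put $\eta=\rho/(8L)$.

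We construct a unary instance $I'$ on $H$ and a constant $M_0$ such that

$$|\mathrm{MEU}(I')-M_0-\mathrm{MEU}(I)|\le2\eta L=\rho/4.\tag{2}$$

This suffices: round $\theta$ up to a multiple of $\rho$ and use the threshold $\theta+M_0-\rho/2$. The instance $I'$ keeps the original values $x$, their probability tables and the utility $U$. It adds registers that these tables ignore.

*Rule (T1).* We simulate $g(x_R,x_N)$, where $R\in\mathrm{pa}(S)$. Give $S$ a register $r$ that shows $x_R$ with probability $\eta$, independently of everything else, and is otherwise blank. Call the first event an *audit*. On the tie $S\sim N$, pay $g(r,x_N)/\eta$ when $r$ is not blank.

Given a strategy for $I'$, let $\delta$ be its restriction to blank registers. Conditional on no audit, the original variables have law $P_\delta$. No action in $\mathrm{An}(\{R,N\})$ observes $S$. So, conditional on an audit, $(x_R,x_N)$ still has its law under $P_\delta$. The expected utility is therefore

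$$(1-\eta)E_\delta U+\eta E[U\mid\text{audit}]+E_\delta g.\tag{3}$$

Every $\delta$ arises in this way, which proves (2) with $M_0=0$.

*Rule (T3).* We simulate $g(x_X,x_N)$. Give $X$ a register that shows $x_X$ in an independent audit of probability $\eta$ and is otherwise blank. Broadcast it with penalties $4L/(\eta^2\rho)$. On the tie $A\sim N$, pay $g(r,x_N)/\eta$ when the copy $r$ at $A$ is not blank.

Every possible run has probability at least $\eta\rho$. A strategy that risks a penalty thus has expected utility at most $L+L/\eta-4L/\eta<-L$, and is not optimal.

For any other strategy, define $\delta$ by supplying blank registers and discarding the new outputs. Without an audit all registers are blank, and the original variables have law $P_\delta$. No action in $\mathrm{An}(\{X,N\})$ has $X$ in its history, so none holds or observes a new register. Hence (3) holds again. Every $\delta$ arises by adding truthful copying, which proves (2) with $M_0=0$.

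*Rule (T2).* We simulate $g(x_N,x_A)$, where $N\in\mathrm{fa}(S_i)$ and $1\le i\le k$. By assumption $S_k\in\mathrm{pa}(A)$. Let $d$ be the domain size of $N$ and put $M_0=4L/\rho$.

Give $S_0$ an independent uniform guess $y$ of $x_N$ and an independent uniform sign $s\in\{-1,1\}$. The states $S_1,\dots,S_{i-1}$ copy both. The state $S_i$ draws a sign $t$ with probability

$$\tfrac12\big(1+\eta st\,\mathbf 1[y=x_N]\big),$$

and $S_{i+1},\dots,S_k$ copy only $t$. Give $A$ an extra output $u\in\{-1,1\}$. On the tie $S_0\sim A$, pay

$$(d/\eta)\,su\,\big(g(y,x_A)+M_0\big).$$

Fix a strategy for $I'$. For $\omega=(y,s,t)$, let $P_\omega$ be the law of $(x,u)$ obtained by substituting the constants $\omega$ into the policies. Multiplying the factors in (1), the probability of $(\omega,x,u)$ is

$$\frac{1+\eta st\,\mathbf 1[y=x_N]}{4d}\,P_\omega(x,u).\tag{4}$$

No action in $\mathrm{An}(A)$ observes $S_0,\dots,S_{k-1}$, and $N\in\mathrm{An}(A)$. So the law of $(x_N,x_A,u)$ under $P_\omega$ depends only on $t$. Write $E_t$ for the corresponding expectation. Summing over $s$ and $y$, the expected new payment is

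$$\tfrac12\sum_{t=\pm1}E_t\big[tu\,(g(x_N,x_A)+M_0)\big].$$

If $u\ne t$ is possible, it has probability at least $\rho$ for some $t$. The total expected utility is then at most $M_0+2L-M_0\rho<M_0-L$. This is not optimal, because $A$ observes $t$ and can copy it.

If $u=t$ almost surely, each $P_\omega$ gives the law of an ordinary strategy $\delta_\omega$ for $I$. By (4), the total expected utility is within $\eta L$ of

$$M_0+\frac1{4d}\sum_\omega E_{\delta_\omega}(U+g).$$

The average is at most $\mathrm{MEU}(I)$. Equality is attained by playing an optimal strategy for $I$ and copying $t$. This proves (2).

In all three constructions, the domain sizes, integer utilities and common denominator are polynomially bounded. □

**Theorem 2.** *If $G$ is obstructed, then DMEU($G$) is strongly NP-hard.*

**Proof.** Derive the ties of $G$ one at a time, adding a value node for each. This gives diagrams $G=H_0,H_1,\dots,H_r$, where the direct ties of $H_r$ are exactly the ties of $G$. Histories are the same in all these diagrams.

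Let $j$ be the first index at which case (a) or (c) of Lemma 2 holds, or let $j=r$ if there is none. In the first situation, DMEU($H_j$) is strongly NP-hard by that lemma. In the second, $H_r$ is clean and its direct ties have a conflict or a bottleneck, so Lemma 1 or Lemma 2(b) applies. Now apply Lemma 3 a total of $j$ times. Since $j$ depends only on $G$, the composed reduction is polynomial. □

## 5. Solving unobstructed diagrams

We first optimize over relaxed strategies, which requires only that there be no conflict. We then show that, if there is also no bottleneck, each action can compute its relaxed policy from its actual parents. Throughout this section $\sim$ is the full tie relation and $G$ has no conflict.

### 5.1. Corridors and ranks

**Definition 5.** A *corridor* between variables $N$ and $N'$ is a sequence $N\sim F_1\sim\dots\sim F_k\sim N'$, with $k\ge0$, in which each $F_i$ is an action with $c(N)\cup c(N')\subseteq c(F_i)$. The variables are *joined* if they are tied, or if they have a corridor whose interior actions all need some state $S\notin\sigma(N)\cup\sigma(N')$.

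**Lemma 4.** *Suppose that $N$ and $N'$ have a corridor.*

(a) *If $N'$ is an action, then $c(N)\cap\sigma(N')\subseteq c(N')$.*

(b) *If $X\in c(N)\setminus\sigma(N')$, then $X\sim N'$.*

(c) *If both are actions, then one of $c(N)$ and $c(N')$ contains the other.*

**Proof.** Let $X\in c(N)$. The predecessor of $N'$ in the corridor is either $X$ itself or an action that needs $X$. Part (a) follows from the definition of a relay, and (b) from (T3).

For (c), suppose that $X\in c(N)\setminus c(N')$. Then $N$ and the interior of the corridor lie in one $X$-cluster. The action $N'$ lies outside that cluster and is tied to it. Since there is no conflict, $c(N')\subseteq\sigma(N)$. Part (a), applied in the reverse direction, gives $c(N')\subseteq c(N)$. □

The *rank* of a set $C$ of states is the pair $(|\mathrm{An}(C)|,|C|)$, ordered lexicographically. The rank of an action is the rank of its need set. We use two facts.

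- A proper subset of $C$ has smaller rank than $C$.
- An action $A$ with a descendant in $C$ has smaller rank than $C$, because $\mathrm{An}(c(A))\subseteq\mathrm{An}(A)\subsetneq\mathrm{An}(C)$.

### 5.2. Averaging out hidden states

A *term* is a rational-valued function $\tau(x_Q)$, where $Q$ is a set of variables called its *scope*. Relative to $Q$, call a state *hidden* if it lies in $\mathrm{An}(Q)\setminus\sigma(Q)$. Call two variables *neighbours* if both lie in $\mathrm{fa}(S)$ for some state $S\in\mathrm{An}(Q)$.

Let $R$ be the union of those connected components of hidden states that meet $Q$. Let $\bar Q$ consist of the variables outside $R$ that belong to $Q$ or have a neighbour in $R$. Let $\phi$ be the product of the tables of all states $S\in\mathrm{An}(Q)$ with $\mathrm{fa}(S)\cap R\ne\emptyset$. The *average* of $\tau$ is the term

$$\bar\tau(x_{\bar Q})=\frac{\sum_{x_R}\tau\,\phi}{\sum_{x_R}\phi},$$

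taken to be zero where the denominator vanishes. For every relaxed strategy $\delta$,

$$E_\delta\bar\tau=E_\delta\tau.\tag{5}$$

Indeed, the law of $\mathrm{An}(Q)$ is the product of the factors of its nodes. No policy factor among them involves $R$, because $R\cap\sigma(Q)=\emptyset$. So $\bar\tau$ is the conditional expectation of $\tau$ given $\mathrm{An}(Q)\setminus R$.

**Definition 6.** A term is *regular* if its scope is empty, or if its scope contains an action $F$, called a *leader*, with two properties:

- $c(N)\subseteq c(F)$ for every $N$ in the scope;
- every action in the scope with need set $c(F)$ is joined to every member of the scope.

**Lemma 5.** *Suppose that any two members of $Q$, equal or not, are joined. Then $\bar\tau$ is regular. If $\bar Q\neq\emptyset$, it has a leader that belongs to $Q$ or is an ancestor of a state in $Q$.*

**Proof.** Let $\Lambda$ be the set of actions that belong to $Q$ or have a directed path to $Q$ whose other nodes are all hidden. Then $\Lambda\subseteq\bar Q$. Every state in $\bar Q$ belongs to $\sigma(Q)$, since a hidden one would lie in $R$.

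*Step 1: each $T\in\sigma(Q)$ lies in the history of a member of $\Lambda$.* Take a topologically last action $E\in\mathrm{An}(Q)$ with $T\in\sigma(E)$. A directed path from $E$ to $Q$ contains no other action and no member of $\sigma(Q)$, since either would give a later choice. So $E\in\Lambda$.

In the same way, a last action of $\mathrm{An}(Q)$ belongs to $\Lambda$. If $\Lambda$ is empty, then $\mathrm{An}(Q)$ has no actions and $\bar Q$ is empty. Assume from now on that $\Lambda\ne\emptyset$.

*Step 2: each $E\in\Lambda$ is joined to every member of $Q\cup\Lambda$ and tied to every hidden member of $Q$.* Let $N\in Q$. If $E\in Q$, they are joined by hypothesis. Otherwise $E$ has a hidden path to some $T\in Q$. Lemma 4(b) gives $T\sim N$, and applying (T1) backwards along the path gives $E\sim N$.

If $N$ is hidden, Lemma 4(b) shows that $E\sim N$ in either case. Applying (T1) backwards along hidden paths now ties $E$ to each member of $\Lambda\setminus Q$.

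*Step 3: every member of $R$, and each of its neighbours, is tied to every $E\in\Lambda$.* By Step 2 and connectivity, it suffices to show that the property passes from a state $Z\in R$ to its neighbours. For the parents of $Z$ this is (T1).

Any other neighbour lies in $\mathrm{fa}(S)$ for a state $S\in\mathrm{An}(Q)$ that is a child of $Z$. Follow a directed path from $S$ towards $Q$, stopping at its first node $T\in Q\cup\sigma(Q)$. This is a path of states, and those before $T$ are hidden. Fix $E\in\Lambda$. There are three cases.

- If $T\in\sigma(E)$, then (T2), applied to $Z\to S\to\dots\to T$, ties $E$ to $T$ and to all of $\mathrm{fa}(S)$.
- If $T\in\sigma(Q)\setminus\sigma(E)$, choose $E'\in\Lambda$ with $T\in\sigma(E')$ by Step 1. By the first case, $E'$ needs $T$. Since $E'$ and $E$ are joined, Lemma 4(b) gives $T\sim E$.
- If $T\notin\sigma(Q)$, then $T$ is a hidden member of $Q$, and $T\sim E$ by Step 2.

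In the last two cases, applying (T1) backwards from $T$ ties $E$ to all of $\mathrm{fa}(S)$.

*Step 4: finding a leader.* By Steps 2 and 3, each member of $\Lambda$ is joined to all of $\bar Q$. By Lemma 4(c), the need sets in $\Lambda$ are nested. Let $F\in\Lambda$ have the largest. Step 1 and Lemma 4(a) show that every state of $\bar Q$ lies in $c(F)$.

Let $N$ be an action in $\bar Q\setminus\Lambda$. It is a parent of a state $S\in\mathrm{An}(Q)$ whose family meets $R$. Follow a directed path from $S$ towards $Q$, up to its first node $T\in Q\cup\sigma(Q)$. Since $N\notin\Lambda$, we have $T\in\sigma(Q)$. The earlier nodes of this path lie in $R$, so $T\in\bar Q$, and hence $T\in c(F)$.

Thus $N$ has smaller rank than $F$, and Lemma 4(c) gives $c(N)\subsetneq c(F)$. Every action of $\bar Q$ with need set $c(F)$ therefore belongs to $\Lambda$, so $F$ is a leader. □

### 5.3. Elimination by need sets

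Fix an order on the actions and on each domain. These orders are used to choose among maximizers lexicographically.

**Algorithm 1** Elimination by need sets.

**Require:** A LIMID on a diagram with no conflict.

1. Let $\mathcal T$ be the list of the averages of the terms $U_V$.
2. Process the distinct need sets $C$ of actions in order of nonincreasing rank. Partition the actions with need set $C$ into *blocks*, the connected components under sharing the scope of a term in $\mathcal T$. For each block $B$:
   - Remove from $\mathcal T$ the terms whose scopes meet $B$. Call them $\mathcal T_B$, and let $Q_B$ be the union of their scopes minus $B$.
   - Compute $W_B(x_{Q_B})=\max_{x_B}\sum_{\tau\in\mathcal T_B}\tau$, and record the lexicographically first maximizer $\pi_B(x_{Q_B})$.
   - Add the average of $W_B$ to $\mathcal T$.
3. Return the functions $\pi_B$ and the sum of the remaining terms.

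**Lemma 6.** *All terms in $\mathcal T$ are regular throughout Algorithm 1. When a block $B$ with need set $C$ is processed, the states of $Q_B$ belong to $C$ and the actions of $Q_B$ have need sets properly contained in $C$. The term that is added involves only actions of smaller rank than $C$.*

**Proof.** The initial terms are regular by (T0) and Lemma 5. Suppose that the statement holds up to the processing of $B$. Then no action of larger rank than $C$ occurs in $\mathcal T$. So the leader of each term in $\mathcal T_B$ has need set $C$, and every action of that term with need set $C$ belongs to $B$. This proves the assertion about $Q_B$. It also shows that a member of $B$ is joined to all members of each term that contains it.

We show that any two members $N,N'$ of $Q_B$ are joined. Since $B$ is connected through its terms, we can concatenate corridors into a sequence of ties from $N$ to $N'$ whose interior actions all need every member of $C$. This sequence is a corridor. It remains to find $S\in C\setminus\sigma(Q_B)$.

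By Lemma 4(c), the need sets of the actions in $Q_B$ are nested. Let $E$ have the largest and put $\Sigma=\sigma(E)$. If $Q_B$ has no action, put $\Sigma=\emptyset$. By Lemma 4(a), every action $A\in Q_B$ satisfies

$$C\cap\sigma(A)\subseteq c(A)\subseteq c(E)\subseteq\Sigma.\tag{6}$$

The set $C\setminus\Sigma$ is nonempty. If $E$ exists, this follows from (6) and $c(E)\subsetneq C$. Otherwise the set contains $N$.

Let $S$ be a topologically last member of $C\setminus\Sigma$. By (6), $S$ is not in the history of an action of $Q_B$. Suppose that $S\in\sigma(Y)$ for a state $Y\in Q_B$. Then $Y$ is a later member of $C$, so $Y\in\Sigma$. This gives $\sigma(Y)\subseteq\Sigma$, contradicting $S\notin\Sigma$. So $S$ is as required.

Lemma 5 now shows that the average of $W_B$ is regular. If its scope is nonempty, it has a leader that is an action of $Q_B$ or has a descendant in $C$. In either case the leader, and hence every action in the scope, has smaller rank than $C$. □

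**Theorem 3.** *If $G$ is fixed and unobstructed, then a strategy that is optimal among all relaxed strategies can be computed in polynomial time.*

**Proof.** By Lemma 6, an eliminated action never reappears. The final terms are regular and contain no action, so they are constants. Let $\mu$ be their sum.

Fix any relaxed strategy. Averaging preserves the expected sum of the terms, by (5). Maximizing over a block cannot decrease their sum in any run. Hence the expected utility of the strategy is at most $\mu$.

Define $\delta^*$ by $x_B=\pi_B(x_{Q_B})$, taking the blocks in increasing rank. By Lemma 6 and induction, each action $A$ is a function of $x_{c(A)}$. Since $c(A)\subseteq\sigma(A)$, this is a relaxed strategy. It attains every maximum in the algorithm, so its expected utility is $\mu$.

It remains to implement $\delta^*$ using only the parents of each action. Form a directed graph $\Delta$ on the variables. For each block $B$ and each $\tau\in\mathcal T_B$, draw an arc from every member of the scope of $\tau$ to every member of $B$ in that scope. If $N\to N'$ is an arc, then $N$ and $N'$ are joined and $c(N)\subseteq c(N')$.

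Fix an action $A$. Let $Z$ be the set of variables that have a path to $A$ in $\Delta$ containing no member of $\mathrm{pa}(A)$. In particular, $A\in Z$.

We claim that $Z$ contains no state. Otherwise, take such a path from a state $X$, and replace each arc by a corridor that witnesses that its ends are joined. All the actions in the resulting sequence need $X$, so it is an $X$-relay. Each nonempty corridor interior is a shield. The unshielded positions are the nodes of the original path, and none is a parent of $A$. This is a bottleneck, contrary to assumption.

We now show, by induction on rank, that under $\delta^*$ every member of $Z$ is a function of $x_{\mathrm{pa}(A)}$. Let $B$ be a block and put $Y=Z\cap B$. Every term of $\mathcal T_B$ that meets $Y$ has its scope in $Z\cup\mathrm{pa}(A)$. Its arguments outside $Y$ are thus parents of $A$ or members of $Z$ of smaller rank.

The configuration $x_B$ is the lexicographically first maximizer of the sum of $\mathcal T_B$. So $x_Y$ is the lexicographically first maximizer of the sum of the terms that meet $Y$, with their other arguments held fixed. By induction those arguments are functions of $x_{\mathrm{pa}(A)}$, and hence so is $x_Y$.

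In particular, there is a function $f_A$ such that $\delta^*$ gives $x_A=f_A(x_{\mathrm{pa}(A)})$ for every configuration of the states. We tabulate $f_A$ by enumerating those configurations, filling unused entries arbitrarily. By induction in topological order, the strategy $(f_A)_A$ chooses the same actions as $\delta^*$, so it has expected utility $\mu$.

For fixed $G$, the whole computation consists of a constant number of operations on tables of polynomial size. It therefore takes polynomial time, including the cost of rational arithmetic. □

## 6. Consequences for approximation and local search

Bucketing gives an additive fully polynomial-time approximation scheme when both treewidth and cardinalities are bounded [12]. A fixed diagram has bounded treewidth. Theorem 1 determines when the bound on cardinalities can be dropped.

**Corollary 1.** *Assume P ≠ NP and fix a diagram $G$. Consider LIMIDs on $G$ with utilities in $[0,1]$ and arbitrary finite domains. A strategy within $\epsilon$ of optimal can be found in time polynomial in the input size and $1/\epsilon$ if and only if $G$ is unobstructed.*

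**Proof.** For unobstructed $G$, use Theorem 3. Conversely, rescale the utilities of a unary instance to $[0,1]$. Distinct expected utilities then differ by at least an inverse polynomial. An approximation scheme would therefore find an exact optimum in polynomial time, which Theorem 2 excludes for obstructed $G$. □

For a set $\mathcal N$ of actions, the $\mathcal N$-neighbourhood of a strategy consists of the strategies that agree with it outside $\mathcal N$. Its size can be exponential in the cardinalities even when $|\mathcal N|=2$. Let $G_{\mathcal N}$ be $G$ with the actions outside $\mathcal N$ turned into states.

**Corollary 2.** *Fix $G$ and $\mathcal N$, and allow the given policies outside $\mathcal N$ to be randomized. A best $\mathcal N$-neighbour can be found in polynomial time if $G_{\mathcal N}$ is unobstructed. Otherwise, finding one is NP-hard.*

**Proof.** Regard the policies held fixed as probability tables. The resulting instances are exactly the LIMIDs on $G_{\mathcal N}$, so Theorem 1 applies. □

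The positive half also covers deterministic incumbents. A local search method can thus tell from the graph alone that a proposed joint update has a polynomial-time exact solution.

The placement of value nodes matters for this test. The third diagram of Example 1 is tractable, but merging its three value nodes into one creates the bottleneck $X\sim D$. Merging preserves the optimum of each instance, yet it moves the graph to the hard side of the dichotomy.

## 7. Conclusion

We classified the complexity of solving LIMIDs on every fixed graph with unrestricted finite domains. Hardness has two sources. In a conflict, two interacting actions each need a state that cannot be communicated to the other. In a bottleneck, an action needs information that can be forced through a channel of limited capacity. When neither occurs, forgetting causes no loss relative to relaxed strategies, and elimination finds an optimal strategy in polynomial time.

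The exponent of the algorithm depends on the graph, and we made no attempt to minimize it. The reductions use large utilities to compensate for rare events, so they exclude fully polynomial approximation schemes but do not settle approximation to a constant error. The hardness half of Corollary 2 uses randomized incumbents, and we have not classified the neighbourhoods of deterministic ones.

## References

[1] R. Carey, S. Lee, R.J. Evans, Toward a complete criterion for value of information in insoluble decision problems, arXiv:2407.09883, 2024.

[2] N. Dalvi, D. Suciu, The dichotomy of probabilistic inference for unions of conjunctive queries, J. ACM 59 (6) (2012), Article 30.

[3] A. Detwarasiti, R.D. Shachter, Influence diagrams for team decision analysis, Decis. Anal. 2 (4) (2005) 207–228.

[4] B. Finkbeiner, S. Schewe, Uniform distributed synthesis, in: Proceedings of the 20th IEEE Symposium on Logic in Computer Science (LICS), 2005, pp. 321–330.

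[5] M.R. Garey, D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W.H. Freeman, 1979.

[6] H. Gimbert, S. Paul, B. Srivathsan, Simplifying imperfect recall games, in: Proceedings of AAMAS, 2025, arXiv:2502.13933.

[7] Y.-C. Ho, K.-C. Chu, Team decision theory and information structures in optimal control problems, Part I, IEEE Trans. Autom. Control 17 (1) (1972) 15–22.

[8] M. Kaneko, J.J. Kline, Behavior strategies, mixed strategies and perfect recall, Int. J. Game Theory 24 (1995) 127–145.

[9] D. Koller, B. Milch, Multi-agent influence diagrams for representing and solving games, Games Econ. Behav. 45 (1) (2003) 181–221.

[10] S.L. Lauritzen, D. Nilsson, Representing and solving decision problems with limited information, Manag. Sci. 47 (2001) 1235–1251.

[11] S. Lee, E. Bareinboim, Characterizing optimal mixed policies: where to intervene and what to observe, in: Advances in Neural Information Processing Systems, vol. 33, 2020.

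[12] D.D. Mauá, F.G. Cozman, Fast local search methods for solving limited memory influence diagrams, Int. J. Approx. Reason. 68 (2016) 230–245.

[13] D.D. Mauá, C.P. de Campos, M. Zaffalon, Solving limited memory influence diagrams, J. Artif. Intell. Res. 44 (2012) 97–140.

[14] C. van Merwijk, R. Carey, T. Everitt, A complete criterion for value of information in soluble influence diagrams, in: Proceedings of AAAI, 2022, arXiv:2202.11629.

[15] C.H. Papadimitriou, J.N. Tsitsiklis, On the complexity of designing distributed protocols, Inf. Control 53 (1982) 211–218.

[16] C.H. Papadimitriou, J.N. Tsitsiklis, Intractable problems in control theory, SIAM J. Control Optim. 24 (4) (1986) 639–654.

[17] A. Parmentier, V. Cohen, V. Leclère, G. Obozinski, J. Salmon, Integer programming on the junction tree polytope for influence diagrams, arXiv:1902.07039, 2019.

[18] R.D. Shachter, Evaluating influence diagrams, Oper. Res. 34 (6) (1986) 871–882.

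[19] J.A. Tatman, R.D. Shachter, Dynamic programming and influence diagrams, IEEE Trans. Syst. Man Cybern. 20 (2) (1990) 365–379.
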